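# Frequentist Guarantees for Bayesian Optimal Treatment Regimes using the Posterior Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian analysis of treatment regimes uses one posterior distribution both to choose a regime and to report how good the choice is. The choice makes the report optimistic. Credible intervals are known to keep roughly their coverage when two treatments are compared, but coverage can tend to zero when there are many options. We show that the posterior itself bounds the optimism. For a Gaussian likelihood and a flat prior, the optimism of a regime is at most its usual margin of error plus $1+\sqrt2$ times the posterior $(1-\gamma)$-quantile of its regret. Its true regret is at most $2+\sqrt2$ times that quantile. Each statement holds for all regimes simultaneously, except with probability at most a universal constant times $\gamma$. The number of regimes, their correlations and their true losses are arbitrary, and neither $1+\sqrt2$ nor $2+\sqrt2$ can be lowered. The result extends to Gaussian process priors with observational data. We also give a finite-sample version for dichotomous outcomes.

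## 1 Introduction

An estimated optimal treatment regime (OTR) raises two questions: what loss should patients expect under it, and how far is it from the best regime? Our motivating example is the study by Klausch, van de Ven, van de Brug, van de Wiel and Berkhof (2018), who estimated a Bayesian OTR that withholds chemotherapy from most patients with oropharynx cancer. They answered the first question with a credible interval and the second with the posterior probability of a correct decision. They also warned that selecting a treatment biases its posterior. For two treatments with normally distributed interval centres, they proved that intervals with coverage $1-\alpha$ retain coverage at least $1-\frac32\alpha$ after selection. A regime, however, is selected from a very large class, and such bounds deteriorate as the class grows. Bayesian statements are immune to selection on average over the prior, but not at a fixed truth (Dawid, 1994). Model-based evaluations of optimised policies can be badly optimistic (Bastani, Bastani, & McLaughlin, 2026).

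The usual response is to replace the posterior by a purpose-built procedure. There are adjusted intervals for the selected mean (Benjamini, Hechtlinger, & Stark, 2019; Andrews, Kitagawa, & McCloskey, 2024; Zrnic & Fithian, 2024; Hoff & Tokdar, 2025). There are simultaneous bounds whose critical value grows with the class (Hsu, 1984; Chernozhukov, Lee, Rosen, & Sun, 2025), and excess risk bounds based on localised complexities (Koltchinskii, 2006; Wainwright, 2025). Bayesian practice relies instead on the posterior distribution of the regret, for example in health economics (Claxton, 1999), ranking and selection (Eckman & Henderson, 2022) and Bayesian optimisation (Wilson, 2024). The guarantees offered there hold under the prior.

The closest frequentist results concern claims of zero regret (Gutmann & Maymin, 1987; Hung & Fithian, 2019; Sood, 2025). Sood's Theorem 2 implies, for Gaussian data and a flat prior, that declaring an option best when its posterior probability of being best is at least $1-\gamma$ errs with probability at most $2\gamma$. In a rich class of regimes that posterior probability is typically close to zero for every member, so no declaration is made.

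In this paper we prove that posterior statements about regret of any size have a frequentist guarantee, in every Gaussian decision problem. This goes beyond the work above in two ways. First, if the posterior asserts that a regime is within $\delta$ of the best, then the regime is within $(2+\sqrt2)\delta$ of the best, with an error probability of the same order as the posterior one. Both the regime and $\delta$ may be chosen after seeing the data. No complexity, margin or uniqueness condition is needed.

Second, the same posterior quantity repairs the credible interval under the OTR. It suffices to extend one endpoint by $1+\sqrt2$ times the posterior regret quantile. We show that both constants are the smallest possible.

Section 2 sets out the decision problem and Section 3 states the results. Section 4 applies them to treatment regimes, and Section 5 discusses their limits. All proofs are in Appendix A.

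## 2 Theoretical framework

### 2.1 Loss, regret and Bayes decision

Let $\mathcal A$ be a finite set of actions. An action may be a treatment for one patient profile or a regime for a whole population. The true expected losses form a fixed vector $\mu\in\mathbb R^{\mathcal A}$. For any loss vector $y$, the *regret* of action $a$ is the convex function
$$r_a(y):=y_a-\min_{a'}y_{a'} .$$

Given data $\mathbf D$, the analyst describes the unknown losses by a posterior distribution
$$\theta\mid\mathbf D\sim N(m,\Lambda),\qquad s_a^2:=\Lambda_{aa},$$
where $\Lambda$ is non-random and may be singular. The Bayes decision $a^*$ minimises $m_a$. The *optimism* of action $a$ is $\mu_a-m_a$.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$. The *posterior regret quantile* at level $1-\gamma=\Phi(z)$ is
$$q_a(z):=\min\{q:\ P(r_a(\theta)\le q\mid\mathbf D)\ge\Phi(z)\}.$$
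It can be read off the posterior draws. It is zero exactly when the posterior probability that $a$ is a correct decision is at least $1-\gamma$.

### 2.2 Sampling assumptions: two cases

Unconditional probabilities refer to repeated data sets at fixed $\mu$. We write $\preceq$ for the positive semidefinite order. The posterior mean may have a non-random bias $b$, for instance from shrinkage. We measure it by a number $\beta\ge0$ such that
$$bb^\top\preceq\beta^2\Lambda .$$
Equivalently, $b=\Lambda^{1/2}v$ for some $v$ with $|v|\le\beta$.

**(G) Gaussian errors.** We have $m\sim N(\mu+b,\Sigma)$ with $\Sigma\preceq\Lambda$.

**(D) Dichotomous outcomes.** We have $m=\mu+b+\sum_{i=1}^n v_i(Y_i-p_i)$, with independent $Y_i\sim\mathrm{Bern}(p_i)$ and fixed vectors $v_i$. Moreover, for some $\omega>1$,
$$\frac{\pi\omega^2}{8}\sum_i v_iv_i^\top\preceq\Lambda .$$

A Gaussian likelihood with known covariance and a flat prior gives (G) with $\Sigma=\Lambda$ and $\beta=0$. We call this the *flat case*. It is the analogue, for many actions, of the normal centres and constant widths assumed by Klausch et al. (2018). Section 4 verifies (G) and (D) for informative priors.

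### 2.3 Expected optimism

A standard convexity argument shows where $1+\sqrt2$ comes from. Consider the flat case. Let $O(s)$ be the expected optimism of the Bayes decision when the sampling errors are multiplied by $s$. Thus $O(1)$ belongs to the actual study and $O(\sqrt2)$ to a study of half its size.

**Proposition 1.** *In the flat case, averaging over both data and posterior,*
$$O(1)\ \le\ (1+\sqrt2)\,\mathbb E\,r_{a^*}(\theta)\ \le\ O(\sqrt2)/\sqrt2 .$$

So the scaled posterior regret is large enough on average, yet no larger than the true optimism of a study half the size. By Gaussian concentration, $q_a(z)$ exceeds the posterior mean regret by at most $z+1$ times the largest posterior standard deviation of a difference $\theta_a-\theta_{a'}$.

Proposition 1 does not give a confidence statement. The actions can have standard errors on arbitrarily many scales, and applying a concentration inequality at each scale introduces a factor that depends on the problem. The next section shows that no such factor is needed.

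## 3 Bayesian inference after selection

### 3.1 Frequentist coverage of posterior bounds

Consider the two statements
$$\mu_a\le m_a+zs_a+(1+\sqrt2)\,q_a(z)\quad\text{for all }a\in\mathcal A,\tag{1}$$
$$r_a(\mu)\le(2+\sqrt2)\,q_a(z)\quad\text{for all }a\in\mathcal A.\tag{2}$$

**Theorem 1.** *There is a universal constant $C_0$ with the following property. If (G) holds and $z>\beta$, then each of (1) and (2) fails with probability at most*

- *(i) $C_0\,\bar\Phi(z-\beta)$;*
- *(ii) $\bar\Phi(z-\beta-1.4)$, provided $z-\beta\ge2$.*

In the flat case, part (i) says that the frequentist error probability is at most $C_0\gamma$. Part (ii) is the form to use in practice. Posterior 99.9% quantiles ($z=3.09$) give more than 95% confidence in every such decision problem.

Enlarging $\mathcal A$ can only increase $q_a(z)$. The theorem therefore extends to countable classes by taking increasing finite subclasses.

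For the Bayes decision, the lower end of the credible interval needs no correction.

**Corollary 1.** *If (G) holds and $z>\beta$, the interval*
$$\big[\,m_{a^*}-zs_{a^*},\ \ m_{a^*}+zs_{a^*}+(1+\sqrt2)\,q_{a^*}(z)\,\big]$$
*misses $\mu_{a^*}$ with probability at most $\bar\Phi(z-\beta)$ plus the applicable bound of Theorem 1.*

When the posterior probability of a correct decision reaches $\Phi(z)$, this is the ordinary credible interval.

The bootstrap distribution of the regret has no comparable property. Take one action with known loss $0$ and another with loss $1$, estimated by $m\sim N(1,1)$. When $-1/C<m<0$, the true regret of the chosen action is $1$ and every bootstrap regret is below $1/C$. Hence, for any multiplier $C$, the failure probability stays bounded away from zero as $\gamma\to0$.

### 3.2 Sharpness of the constants

**Theorem 2.** *Fix $z>0$, and take suprema over all decision problems in the flat case.*

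- *(i) If $0\le C<1+\sqrt2$, then $\sup P\{\mu_{a^*}>m_{a^*}+zs_{a^*}+Cq_{a^*}(z)\}=1$.*
- *(ii) If $0\le C<2+\sqrt2$, then $\sup P\{r_a(\mu)>Cq_a(z)\text{ for some }a\}=1$.*
- *(iii) If $C=1+\sqrt2+\delta$ with $0\le\delta<1$, then $\sup P\{r_{a^*}(\mu)>Cq_{a^*}(z)\}\ge\bar\Phi(\delta z)$.*

By (i) and (ii), no posterior level, however extreme, compensates for a smaller constant. Since $\bar\Phi(\delta z)/\bar\Phi(z)\to\infty$ as $z\to\infty$, part (iii) shows that Theorem 1 needs $2+\sqrt2$ even if only the Bayes decision is reported.

### 3.3 Coverage without normality

A different argument applies to non-Gaussian errors, at the price of spreading the posterior draws more widely.

**Theorem 3.** *Let $\omega>1$ and $\kappa=1/(\omega-1)$.*

*(i) Suppose $m=\mu+\varepsilon$, where $\varepsilon$ has any distribution. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $Q[\cdot]$ denote the $(1-\gamma)$-quantile over $\varepsilon'$ given $m$. Then each of the statements*
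$$\mu_a\le m_a+Q\big[\kappa\,r_a(m+\omega\varepsilon')-\varepsilon'_a\big]\quad\text{for all }a,\tag{3}$$
$$r_a(\mu)\le Q\big[\kappa\,r_a(m+\omega\varepsilon')+r_a(m-\varepsilon')\big]\quad\text{for all }a\tag{4}$$
*fails with probability at most $2\gamma$.*

*(ii) Suppose (D) holds with this $\omega$, and $z>\beta$. Replace $1+\sqrt2$ by $\kappa$ in (1), and $2+\sqrt2$ by $1+\kappa$ in (2). Then each statement fails with probability at most $4e\,\bar\Phi(z-\beta)$.*

Part (i) can be used whenever the errors can be simulated. Part (ii) holds at every sample size and for all success probabilities.

### 3.4 Sensitivity analysis

The bounds are simultaneous, so it does not matter how the reported action was chosen. This is useful for the conditional loss of Klausch et al. (2018), which depends on an unidentified partial odds ratio $\phi$ between the potential outcomes.

Suppose the true $\phi$ lies in $[l,u]$ and (G) holds at that value. Compute $q_a(z;\phi)$ across the range. Then
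$$(2+\sqrt2)\sup_{l\le\phi\le u}q_a(z;\phi)$$
bounds the true regret with the confidence given by Theorem 1. This remains so when the regime was selected at a wrong value of $\phi$, or under a prior on $\phi$.

## 4 Application to optimal treatment regimes

Patient $i$ has covariates $x_i$, treatment $W_i\in\{0,1\}$ and outcome $Y_i$. Under ignorable assignment, $f(x,w)=\mathbb E(Y\mid x,W=w)$ is the mean potential outcome. Let $\mathcal A$ be any class of regimes specified without using the treatments or outcomes. It is finite once restricted to the observed covariates.

We use the marginal loss of Klausch et al. (2018), with penalty $L_d$ for a negative outcome and $L_t$ for treatment burden:
$$\mu_a=\frac1n\sum_{i=1}^n\Big[L_d\{1-f(x_i,a(x_i))\}+L_t\,a(x_i)\Big].$$
The burden term is known. An interval for $\mu_{a^*}$ therefore also gives an interval for the average outcome under the OTR.

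### 4.1 Observational data with a Gaussian process prior

Condition on covariates and treatments. Give $f$ a centred Gaussian process prior and use a Gaussian working likelihood with variance $\sigma^2$. Suppose the true $f$ has norm $\|f\|$ in the reproducing kernel Hilbert space of the prior.

Only finitely many values of $f$ matter. They are linear functions of a vector $\xi$ that has a standard normal prior, and whose true value can be taken to satisfy $|\xi|\le\|f\|$. Write $Y=B\xi+\epsilon$. The posterior covariance of $\xi$ is $V=(I+\sigma^{-2}B^\top B)^{-1}$, and the posterior mean has error
$$-V\xi+\sigma^{-2}VB^\top\epsilon .$$
We have
$$\sigma^{-2}VB^\top BV=V-V^2\preceq V,\qquad (V\xi)(V\xi)^\top\preceq(\xi^\top V\xi)\,V .$$
Both relations carry over to $\mu$, which is affine in $\xi$. We may thus take $\beta^2=\xi^\top V\xi\le\|f\|^2$.

If the errors are independent and normal with variances at most $\sigma^2$, then (G) holds. If the outcomes are independent and dichotomous and we set $\sigma^2=\pi/2$, then (D) holds with $\omega=2$. In either case the guarantee depends on the problem only through $\beta$. The covariate dimension, the overlap between treatment groups and the complexity of $\mathcal A$ affect the width of the bounds through the posterior, and they call for no further correction.

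### 4.2 Randomized data without an outcome model

Let the outcomes be dichotomous and let treatment be assigned by independent fair coin tosses. Condition on the covariates only, and put $\tau_i=f(x_i,1)-f(x_i,0)$. The indicators $S_i=\mathbf 1\{Y_i=W_i\}$ are independent with means $(1+\tau_i)/2$. Up to a term common to all regimes,
$$\mu_a=\frac1n\sum_i a(x_i)(L_t-L_d\tau_i).$$

Use the working posterior in which the $\tau_i$ are independent $N(2S_i-1,\,2\pi)$. Then (D) holds for the $S_i$, with $\omega=2$ and $\beta=0$. By Theorem 3, twice the posterior $\{1-\alpha/(4e)\}$-quantile of the regret is a simultaneous $(1-\alpha)$-confidence bound. This is true for every $n$, every $f$ and every class of regimes.

## 5 Discussion

In Gaussian decision problems, the posterior needs no correction for multiplicity beyond a fixed multiple of its own regret quantile. The best multiples are $1+\sqrt2$ for the expected loss and $2+\sqrt2$ for the regret.

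We have not determined the best value of $C_0$, and the proof gives a large one. It must be at least $2$. To see this, take losses $(0,\delta,\delta)$ estimated with errors $(0,U,-U)$, where $U$ is standard normal. Statement (2) then fails whenever $|U|>z+\delta$, and $\delta>0$ is arbitrary. Whether $C_0=2$ suffices is open.

The assumptions also limit the scope of the results. With an informative prior, the user needs a bound on $\beta$. For logistic models, and for losses that are nonlinear in the outcome probabilities, (G) is only a large-sample approximation. Our finite-sample result for dichotomous outcomes uses a Gaussian working likelihood and does not cover Bayesian additive regression trees. Adaptive sampling and optional stopping are not covered either.

## Appendix A: Proofs

Throughout, $c:=\sqrt2-1=1/(1+\sqrt2)$. We write $\mathcal N_d$ for the standard Gaussian measure on $\mathbb R^d$, and $N$ for a standard normal variable. We use four known facts.

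**(F1)** If $\mathcal N_d(E)\ge\Phi(\psi)$, then $\mathcal N_d(E+v)\ge\Phi(\psi-|v|)$. This follows from the Neyman–Pearson lemma.

**(F2)** If $\Psi$ is 1-Lipschitz and $U\sim\mathcal N_d$, then $\Psi(U)$ has the law of $T(N)$ for a nondecreasing 1-Lipschitz function $T$. This is the Gaussian isoperimetric inequality (Borell, 1975; Sudakov & Tsirelson, 1978).

**(F3)** Let $E\subset\mathbb R^j\times\mathbb R^k$ be convex, with sections $E_x\subset\mathbb R^k$. Then $\{(x,s)\in\mathbb R^j\times\mathbb R:\Phi(s)<\mathcal N_k(E_x)\}$ is convex and has the same Gaussian measure as $E$ (Ehrhard, 1983).

**(F4)** A real random variable $X$ with a log-concave law satisfies $P(X\ge\mathbb EX)\ge1/e$. This is Grünbaum's inequality (Lovász & Vempala, 2007).

### A.1 Proof of Proposition 1

Write $m=\mu+\varepsilon$, and let $a(s)$ minimise $\mu_a+s\varepsilon_a$. Unconditionally, $\theta$ has the law of $\mu+\sqrt2\,\varepsilon$. Hence $\mathbb E\,r_{a^*}(\theta)$ is the expectation of
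$$\min_a(\mu_a+\varepsilon_a)-\min_a(\mu_a+\sqrt2\,\varepsilon_a).$$
Evaluating each objective at the minimiser of the other shows that this difference lies between $-c\,\varepsilon_{a(1)}$ and $-c\,\varepsilon_{a(\sqrt2)}$. Now use $O(s)=-s\,\mathbb E\,\varepsilon_{a(s)}$. ∎

### A.2 Proof of Theorem 1

The idea is as follows. If (1) fails, a posterior draw is very likely to decrease a certain function of the sampling error. After rescaling, the errors before and after the draw are exchangeable, so a decrease cannot occur more than half of the time. This gives part (ii). To obtain part (i), we repeat the argument under measures tilted towards the failure event.

Steps 1 to 5 prove the bounds for (1) in the flat case. Step 6 treats (2), and Step 7 treats general (G).

In the flat case we may write
$$m_a=\mu_a-t_a\cdot U,\qquad\theta_a=\mu_a-t_a\cdot(U+Z),$$
with $U,Z$ independent and distributed as $\mathcal N_d$, and with $|t_a|=s_a$. Put
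$$\ell_a(y)=t_a\cdot y-\mu_a,\qquad h=\max_a\ell_a,\qquad D_a=h-\ell_a .$$
Then $r_a(\theta)=D_a(U+Z)$. Let $Q_a(u,\psi)\ge0$ be the $\Phi(\psi)$-quantile of $D_a(u+Z)$, so that $q_a(z)=Q_a(U,z)$.

**Step 1: a Lipschitz score.** Define
$$\Psi(u):=\sup\big\{\psi>0:\ t_a\cdot u>\psi|t_a|+c^{-1}Q_a(u,\psi)\ \text{for some }a\big\},\tag{5}$$
with $\sup\emptyset=0$. Then $0\le\Psi(u)\le|u|$. The condition in (5) is monotone in $\psi$, so it holds for every $\psi\in(0,\Psi(u))$. Failure of (1) implies $\Psi(U)\ge z$.

Suppose the condition holds at $(u,\psi)$ with action $a$, and let $|u'-u|=\delta<\psi$. By (F1), $Q_a(u',\psi-\delta)\le Q_a(u,\psi)$. Also $t_a\cdot u'\ge t_a\cdot u-\delta|t_a|$. So the condition holds at $(u',\psi-\delta)$. It follows that $\Psi$ is 1-Lipschitz.

Below we abbreviate $\Psi(U)$ to $\Psi$, and $T$ is the function given by (F2).

**Step 2: descent.** Let $0<\psi<\Psi(u)$. We claim that there are a unit vector $\nu$ and a set $\mathcal K$ with $\mathcal N_d(\mathcal K)\ge\Phi(\psi)$ such that
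$$h(u+w)<h(\sqrt2\,u)\qquad\text{whenever }w\in\mathcal K\text{ and }\nu\cdot w\le c\psi.\tag{6}$$

Take $a$ as in (5). Necessarily $t_a\ne0$. Put $\nu=t_a/|t_a|$, $Q=Q_a(u,\psi)$ and $\mathcal K=\{w:D_a(u+w)\le Q\}$. For $w\in\mathcal K$,
$$\begin{aligned}
h(u+w)&\le\ell_a(u+w)+Q\\
&=\ell_a(\sqrt2\,u)-c\,t_a\cdot u+t_a\cdot w+Q\\
&<h(\sqrt2\,u)+|t_a|(\nu\cdot w-c\psi).
\end{aligned}$$
The last line uses $\ell_a\le h$ and the inequality in (5). This proves (6).

**Step 3: the explicit bound.** The Gaussian pair $(\sqrt2\,U,\ U+Z)$ is exchangeable. Therefore
$$P\{h(U+Z)<h(\sqrt2\,U)\}\le\tfrac12 .$$
Put $F(y)=\Phi(y)+\Phi(cy)-1$. By (6), letting $\psi\uparrow\Psi(u)$, the conditional probability of this event given $U=u$ is at least $F(\Psi(u))$. The same is trivially true when $\Psi(u)=0$. Hence
$$\mathbb E\,F(\Psi)\le\tfrac12.\tag{7}$$

Suppose that $P(\Psi\ge z)>\bar\Phi(z-1.4)$ for some $z\ge2$. Then $T(z-1.4)\ge z$. As $T$ is nondecreasing and 1-Lipschitz, it follows that $T(y)\ge\min(2,\,y+1.4)$ for all $y$.

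The function $F$ is increasing on $\mathbb R$ and concave on $[0,\infty)$. So $F(\min(2,y))\ge F(y)-F'(2)(y-2)_+$ for all $y$, and
$$\mathbb E\,F(\Psi)\ \ge\ \Phi\Big(\frac{1.4}{\sqrt2}\Big)+\Phi\Big(\frac{1.4\,c}{\sqrt{1+c^2}}\Big)-1-F'(2)\,\mathbb E(N-0.6)_+ .$$
The two values of $\Phi$ exceed $0.838$ and $0.703$. Moreover,
$$F'(2)=\varphi(2)+c\,\varphi(2c)<0.172,\qquad \mathbb E(N-0.6)_+=\varphi(0.6)-0.6\,\bar\Phi(0.6)<0.169 .$$
Thus $\mathbb E\,F(\Psi)>0.51$, which contradicts (7). We have shown that
$$P(\Psi\ge z)\le\bar\Phi(z-1.4)\qquad(z\ge2).\tag{8}$$
This is part (ii). It also shows that $\mathbb E\exp(0.36\,\Psi^2)$ is bounded by a universal constant.

**Step 4: a tilted version of (7).** Put $\tau=\frac12\log2$. We show that, for every $\lambda\ge0$,
$$\mathbb E\Big[e^{\lambda\Psi}\big\{\Phi(c(\Psi-\lambda))-\tfrac12\big\}\Big]\le\mathbb E\exp\Big(\lambda\Psi+\frac{\tau\lambda^2}{4}-\frac{\Psi^2}{4}\Big).\tag{9}$$

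By mollification, choose a smooth $g$ with $|g-\Psi|\le\delta$, $|\nabla g|\le1$ and bounded second derivatives. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and consider
$$dX_s=\{-X_s+\lambda\nabla g(X_s)\}\,ds+\sqrt2\,dB_s .$$
This Langevin diffusion has Lipschitz drift. It is reversible for the probability measure proportional to $e^{\lambda g}\mathcal N_d$ (Bakry, Gentil, & Ledoux, 2014). Start it from that measure. Then $(X_0,X_\tau)$ is exchangeable, so
$$P\{h(\sqrt2X_\tau)<h(\sqrt2X_0)\}\le\tfrac12.\tag{10}$$

Condition on $X_0=u$, and take $\psi,\nu,\mathcal K$ as in Step 2. Since $e^\tau=\sqrt2$, we have $\sqrt2X_\tau=u+W$, where
$$W=\sqrt2\int_0^\tau e^s\,dB_s+\lambda\int_0^\tau e^s\,\nabla g(X_s)\,ds .$$
The first term is Gaussian with covariance $(e^{2\tau}-1)I=I$. The second has norm at most $\lambda(e^\tau-1)=c\lambda$. Hence
$$P(\nu\cdot W\le c\psi\mid X_0=u)\ge\Phi(c(\psi-\lambda)).$$

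Let $P_0$ be the law of the path from $u$ when $\lambda=0$. Under $P_0$, the vector $W=\sqrt2X_\tau-u$ has law $\mathcal N_d$. By Girsanov's theorem, the law of our path on $[0,\tau]$ has density
$$M=\exp\Big(\frac{\lambda}{\sqrt2}\int_0^\tau\nabla g(X_s)\cdot dB_s-\frac{\lambda^2}{4}\int_0^\tau|\nabla g(X_s)|^2\,ds\Big)$$
with respect to $P_0$, where $B$ now denotes the driving Brownian motion under $P_0$. The square $M^2$ is a mean-one exponential martingale multiplied by a factor at most $e^{\tau\lambda^2/2}$. The Cauchy–Schwarz inequality therefore gives
$$P(W\notin\mathcal K\mid X_0=u)\le\{e^{\tau\lambda^2/2}\,\bar\Phi(\psi)\}^{1/2}\le e^{\tau\lambda^2/4-\psi^2/4}.$$

Apply (6) and let $\psi\uparrow\Psi(u)$. The conditional probability of the event in (10) is then at least
$$\Phi(c(\Psi(u)-\lambda))-e^{\tau\lambda^2/4-\Psi(u)^2/4}.$$
When $\Psi(u)=0$ this expression is negative, so the bound holds for all $u$. Integrating over $u$, using (10) and letting $\delta\to0$ gives (9).

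**Step 5: the bound of exact order.** Define
$$k(x)=e^{-x^2/2}\{\Phi(cx)-\tfrac12\},\qquad H(x)=\int_x^\infty k(y)\,dy .$$
The function $k$ is odd, and positive on $(0,\infty)$. So $H$ is even, positive and decreasing on $[0,\infty)$. Also $H(x)\le e^{-x^2/2}$.

Multiply (9) by $e^{-\lambda^2/2}$. With $\eta=\frac12-\frac\tau4>0.413$, this gives
$$\mathbb E\big[e^{\Psi^2/2}\,k(\Psi-\lambda)\big]\le\mathbb E\exp\big(\lambda\Psi-\eta\lambda^2-\Psi^2/4\big).$$
Integrate over $\lambda\in[0,z]$. Fubini's theorem applies because the left integrand is at most $e^{z|U|}$ in absolute value. On the right, extend the integral to all of $\mathbb R$. Since $1/(4\eta)-1/4<0.36$, we obtain
$$\mathbb E\big[e^{\Psi^2/2}\{H(\Psi-z)-H(\Psi)\}\big]\le\sqrt{\pi/\eta}\ \mathbb E\,e^{0.36\Psi^2}.$$
The right side is universally bounded by Step 3, and $e^{\Psi^2/2}H(\Psi)\le1$. As $H\ge H(1)>0$ on $[-1,0]$, there is a universal $C_1$ such that
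$$\mathbb E\big[e^{\Psi^2/2}\,\mathbf 1\{z-1\le\Psi\le z\}\big]\le C_1\qquad\text{for all }z>0.\tag{11}$$

For $z<2$, part (i) holds as soon as $C_0\ge1/\bar\Phi(2)$. Now let $z\ge2$. We may assume that $P(\Psi\ge z)=\bar\Phi(x)$ with $x<z$, since otherwise there is nothing to prove. By (8), $\delta:=z-x\le1.4$, so $x>0$.

By continuity, $T(x)=z$. For $y\in[x-1,x]$ we thus have $z-1\le y+\delta\le T(y)\le z$. Then (11) gives
$$C_1\ge\int_{x-1}^xe^{(y+\delta)^2/2}\varphi(y)\,dy\ge(2\pi)^{-1/2}\,e^{\delta(x-1)+\delta^2/2}.$$
The normal hazard rate satisfies $\varphi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$. Integrating it from $x$ to $z$ yields
$$\frac{P(\Psi\ge z)}{\bar\Phi(z)}=\frac{\bar\Phi(x)}{\bar\Phi(z)}\le e^{\delta(x+1)+\delta^2/2}\le\sqrt{2\pi}\,C_1\,e^{2.8}.$$
This proves part (i) for statement (1) in the flat case.

**Step 6: the regret.** Let $o$ minimise $\mu_a$, and put $t'_a=t_a-t_o$. Replacing every $t_a$ by $t'_a$ changes neither $D_a$ nor $Q_a$. We have
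$$D_a(y)\ge\ell_o(y)-\ell_a(y)=r_a(\mu)-t'_a\cdot y .$$
Taking quantiles gives
$$Q_a(U,z)\ge r_a(\mu)-t'_a\cdot U+z|t'_a| .$$
So $r_a(\mu)>(2+\sqrt2)\,Q_a(U,z)$ implies
$$t'_a\cdot U>z|t'_a|+(1+\sqrt2)\,Q_a(U,z).$$
Failure of (2) therefore implies failure of (1) in the flat problem with vectors $t'_a$. Steps 1 to 5 apply to that problem.

**Step 7: bias and excess posterior variance.** We need one lemma.

**Lemma A.1.** *Let $G_1,G_2$ be independent centred Gaussian vectors and let $E$ be closed and convex. If $P(G_1+G_2\in E)\ge\Phi(\psi)$ with $\psi>0$, then $P(G_1\in E)\ge\Phi(\psi)$.*

*Proof.* Represent $G_1$ and $G_2$ as linear images of standard Gaussian vectors, and put $p(x)=P(x+G_2\in E)$. Applying (F3) to each factor in turn shows that
$$E'=\big\{(y,s)\in\mathbb R^2:\ \Phi(y)<P\{p(G_1)>\Phi(s)\}\big\}$$
is convex, with $\mathcal N_2(E')\ge\Phi(\psi)$. The set $E'$ contains every point of norm less than $\psi$. Otherwise it would lie in a half-plane of measure less than $\Phi(\psi)$.

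Taking the points $(y,0)$ with $y\uparrow\psi$ gives $P\{p(G_1)>\frac12\}\ge\Phi(\psi)$. Finally, suppose $p(x)>\frac12$. Then with positive probability both $x+G_2$ and $x-G_2$ lie in $E$, so $x\in E$ by convexity. ∎

Under (G), write $m_a=\mu_a+b_a-t_a\cdot U$, where $t_a\cdot t_{a'}=\Sigma_{aa'}$. Define $Q_a$ from these vectors as before. The closed convex set $\{y:r_a(y)\le q_a(z)\}$ has probability at least $\Phi(z)$ under $N(m,\Lambda)$. By (F1), it has probability at least $\Phi(z-\beta)$ under $N(m-b,\Lambda)$. By Lemma A.1, the same holds under $N(m-b,\Sigma)$. Hence
$$Q_a(U,z-\beta)\le q_a(z).$$

We also have $|b_a|\le\beta s_a$ and $|t_a|\le s_a$. If (1) fails at $a$, then
$$t_a\cdot U=\mu_a-m_a+b_a>(z-\beta)|t_a|+(1+\sqrt2)\,Q_a(U,z-\beta).$$
If (2) fails at $a$, then $r_a(\mu)>(2+\sqrt2)\,Q_a(U,z-\beta)$. In each case the corresponding statement fails in a flat problem at level $z-\beta$. This completes the proof of Theorem 1. ∎

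### A.3 Proof of Corollary 1

The upper endpoint is covered by (1). For the lower endpoint, let $j$ be a non-random minimiser of $\mu_a+zs_a$. If $\mu_{a^*}<m_{a^*}-zs_{a^*}$, then
$$m_j\ge m_{a^*}>\mu_{a^*}+zs_{a^*}\ge\mu_j+zs_j .$$
The variable $m_j-\mu_j$ is normal, with mean at most $\beta s_j$ and variance at most $s_j^2$. So this event has probability at most $\bar\Phi(z-\beta)$. ∎

### A.4 Proof of Theorem 2

We use the notation of Section A.2, with coordinate vectors $e_0,\dots,e_K$ and $K\to\infty$. Put $B_K=\sqrt{2\log K}$, and let $j$ maximise $U_a$ over $1\le a\le K$.

The maximum of $K$ independent standard normal variables is $B_K(1+o_P(1))$, and $Z_j$ is standard normal. Hence, in probability,
$$\frac{U_j}{B_K}\to1,\qquad\frac{U_j+Z_j}{B_K}\to1,\qquad\frac{\max_{1\le a\le K}(U_a+Z_a)}{B_K}\to\sqrt2.\tag{12}$$
By Markov's inequality, events whose probability tends to zero also have conditional probability given $U$ tending to zero in probability. We may therefore use (12) to evaluate posterior quantiles.

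(i) Take $t_a=e_a$ and $\mu_a=0$ for $1\le a\le K$. Then $a^*=j$, $s_j=1$ and $\mu_j-m_j=U_j$. By (12), $q_j(z)/B_K\to c$. Since $Cc<1$, the failure probability tends to one.

(ii) Take $t_a=e_a$ and $\mu_a=\sqrt2B_K$ for $1\le a\le K$. Add an action $0$ with $t_0=0$ and $\mu_0=0$. By (12), $h(U+Z)/B_K\to0$ and $\ell_j(U+Z)/B_K\to-c$. Therefore $r_j(\mu)/q_j(z)\to\sqrt2/c=2+\sqrt2$ in probability.

(iii) Fix $\zeta>\delta z$ and put $\sigma=cB_K/z$. Keep action $0$, and for $1\le a\le K$ take
$$t_a=e_a+\sigma e_0,\qquad\mu_a=B_K+\sigma\zeta .$$
Then $\ell_j(U)/\sigma=U_0-\zeta+o_P(1)$. So the event $\{\ell_j(U)>0\}$ has probability tending to $\bar\Phi(\zeta)$. On this event $a^*=j$ and $-\ell_j(U+Z)\le-Z_j-\sigma Z_0$. By (12), on the same event,
$$D_j(U+Z)/B_K\le\max(c,\,-cZ_0/z)+o_P(1).$$
For every $c'>c$ we have $P\{\max(c,-cZ_0/z)\le c'\}>\Phi(z)$. Hence $q_j(z)\le(c+o_P(1))B_K$ on this event. On the other hand,
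$$r_j(\mu)=cB_K\,(1+\sqrt2+\zeta/z),\qquad 1+\sqrt2+\zeta/z>C .$$
The supremum is therefore at least $\bar\Phi(\zeta)$. Let $\zeta\downarrow\delta z$. ∎

### A.5 Proof of Theorem 3

**Part (i).** For error vectors $u$ and $w$, define
$$S_a(u,w)=\kappa\,r_a(\mu+u+\omega w)-w_a+u_a .$$
For any actions $a$ and $a'$, the inequality $r_a(y)\ge y_a-y_{a'}$ gives
$$r_a(\mu+u+\omega w)+r_{a'}(\mu+w+\omega u)\ge(\omega-1)(w_a-u_a+u_{a'}-w_{a'}).$$
Since $\kappa(\omega-1)=1$, this says that
$$S_a(u,w)+S_{a'}(w,u)\ge0.\tag{13}$$

We conclude by a pairwise comparison of the kind used for the jackknife+ (Barber, Candès, Ramdas, & Tibshirani, 2021). Let $E$ be the set of values of $\varepsilon$ at which (3) fails, and put $p=P(\varepsilon\in E)$. For $u\in E$, let $a(u)$ be the first action at which it fails. Then
$$P\{S_{a(u)}(u,\varepsilon')\ge0\}\le\gamma .$$
If both $\varepsilon$ and $\varepsilon'$ lie in $E$, then by (13) at least one of $S_{a(\varepsilon)}(\varepsilon,\varepsilon')$ and $S_{a(\varepsilon')}(\varepsilon',\varepsilon)$ is nonnegative. Hence $p^2\le2p\gamma$, and so $p\le2\gamma$.

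For (4), let $o$ minimise $\mu_a$. Apply (3) to the errors $\varepsilon_a-\varepsilon_o$, which leaves all regrets unchanged. With probability at least $1-2\gamma$, for all $a$,
$$r_a(\mu)\le Q\big[\kappa\,r_a(m+\omega\varepsilon')+(m_a-\varepsilon'_a)-(m_o-\varepsilon'_o)\big].$$
The last two terms sum to at most $r_a(m-\varepsilon')$. This proves (4).

**Part (ii).** Put $\varepsilon=\sum_iv_i(Y_i-p_i)$ and let $G\sim N(0,\Lambda)$. We first show that, for every closed convex set $E$ and either sign,
$$P(\pm\omega\varepsilon\notin E)\le e\,P(G\notin E).\tag{14}$$

Terms with $p_i\in\{0,1\}$ vanish and can be dropped. Represent $Y_i=\mathbf 1\{N_i>\zeta_i\}$, with independent standard normal $N_i$ and $\bar\Phi(\zeta_i)=p_i$. Put $\sigma_i=p_i(1-p_i)/\varphi(\zeta_i)$. Then
$$\mathbb E(\sigma_iN_i\mid Y_i)=Y_i-p_i .$$
Comparing the Gaussian measure of a centred square with that of its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$. Thus $\Phi(x)\bar\Phi(x)\le\frac14e^{-x^2/2}$, and so $\sigma_i^2\le\pi/8$.

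By (D), we can therefore construct
$$G=\omega\sum_iv_i\sigma_iN_i+G',$$
where $G'$ is an independent centred Gaussian vector. Given $(Y_1,\dots,Y_n)$, the law of $G$ is log-concave with mean $\omega\varepsilon$. If this mean lies outside $E$, separate it strictly from $E$ by a linear functional. By (F4), $G\notin E$ then has conditional probability at least $1/e$. This proves (14) for the plus sign. The minus sign follows from the symmetry of $G$.

Now put $\gamma'=\bar\Phi(z-\beta)$ and $m^\circ=m-b=\mu+\varepsilon$. We may assume $4e\gamma'<1$. Fix the data and an action $a$, and let
$$E=\{y:\ r_a(m^\circ+y)\le q_a(z)\}.$$
By (F1), $E$ has probability at least $1-\gamma'$ under $N(0,\Lambda)$. So does the half-space $\{y:-y_a\le(z-\beta)s_a\}$. Apply (14) to an independent copy $\varepsilon'$ of $\varepsilon$. Each of the three events
$$\omega\varepsilon'\in E,\qquad-\omega\varepsilon'\in E,\qquad-\omega\varepsilon'_a\le(z-\beta)s_a$$
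then fails with probability at most $e\gamma'$.

The first two events imply $-\varepsilon'\in E$ by convexity. The third implies $-\varepsilon'_a\le(z-\beta)s_a$. With quantiles taken at level $1-2e\gamma'$, we obtain
$$Q\big[\kappa\,r_a(m^\circ+\omega\varepsilon')-\varepsilon'_a\big]\le\kappa\,q_a(z)+(z-\beta)s_a,$$
$$Q\big[\kappa\,r_a(m^\circ+\omega\varepsilon')+r_a(m^\circ-\varepsilon')\big]\le(1+\kappa)\,q_a(z).$$
Apply part (i) to $m^\circ$ with $\gamma=2e\gamma'$, and use $m^\circ_a\le m_a+\beta s_a$. Each of the two claimed statements fails with probability at most $4e\gamma'$. ∎
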